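# AN INTEGRAL TEST FOR ASYMPTOTICALLY OPTIMAL PORTFOLIOS

Claude

*Autonomous unpublished manuscript*

Jamshidian (1992) showed that in a stable market with $d+1$ asymptotically active stocks, the generalized universal portfolio trails the best constant rebalanced portfolio by a factor of order $t^{d/2}$. We determine how far this factor can be reduced by a known restriction on the drifts that excludes no optimal weighting of the active stocks. Prices are geometric Wiener with a fixed nonsingular volatility matrix, and the Lagrange multipliers of the growth problem have $q$ degrees of freedom. For $1\le q\le d$ and nondecreasing $h\ge1$, the factor $t^{(d-q)/2}h(t)$ is attainable under some such restriction if and only if $\int_1^\infty h(t)^{-2/q}\,dt/t<\infty$. For $q>d$, a bounded factor is attainable. Exponents that vary with the optimal weight are characterized by packing dimension. The improved exponents persist in regular models, but weak regularity alone permits no guarantee with an exponent below $d/2$.

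KEY WORDS: universal portfolio, inactive stocks, Lagrange multipliers, superefficiency, integral test, packing dimension

## 1. INTRODUCTION

Jamshidian (1992) carried the universal portfolio of Cover (1991) into continuous time and compared its wealth with $W^*(t)$, the wealth of the best constant rebalanced portfolio in hindsight. In a stable model with $m$ stocks, $k$ of them asymptotically inactive, the ratio has order $t^{-(m+k-1)/2}$. The generalized universal portfolio raises it to $t^{-d/2}$, where $d=m-k-1$. In regular models an investor who knew the optimal constant weight $b^\infty$ would lose only a bounded factor.

The exponent $d/2$ appears to be the price of not knowing $b^\infty$. Ordentlich and Cover (1998) proved that $(m-1)/2$ is the minimax exponent in discrete time. The argument of Rissanen (1984) shows that, when the Lagrange multipliers of the growth problem are fixed, $d/2$ can be beaten only on a null set of weights; see also Barron and Hengartner (1998). But the null set depends on the multipliers, and these null sets together can cover every weight. We find the sharp lower bound that holds for almost every weight *and all multipliers at once*. Equivalently, we find the most that can be gained from knowledge of the drifts that rules out no weight.

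Consider two independent stocks with unit volatilities and drifts satisfying $|\mu_1-\mu_2|<1$. Then $b_1^\infty=(1+\mu_1-\mu_2)/2$, and the universal wealth is asymptotic to $\sqrt{\pi/t}\,W^*(t)$. If $\mu_2$ is known, every interior weight remains possible, yet the exponent drops from $1/2$ to $1/4$. Now suppose instead that $\mu_1+\mu_2$ is a known function of $\mu_1-\mu_2$. We shall see that some such function allows a portfolio with $W(t)/W^*(t)$ at least of order

$$(\log t)^{-1/2}(\log\log t)^{-a}$$

if and only if $a>1/2$. In particular, no function allows a bounded loss. If we add a third stock that is never worth holding, a suitable relation among the three drifts does allow a bounded loss.

These conclusions do not follow from the size of the family of models. Size governs universal coding, where the whole observation must be predicted; see Mourtada (2023) for Gaussian families and Wu and Verdú (2011) for estimation under fractal priors. Our investor observes $m$ coordinates but is paid for predicting only $d$ of them. Two congruent families can therefore have different exponents.

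Several ideas are borrowed. Pástor and Stambaugh (2002) use other assets to sharpen estimates for the assets of interest. Our constructions combine Cover's performance weighting with the nonlinear modulation of Shannon (1949) and with flat maps of the kind found by Whitney (1935) and Kaufman (1979). Proposition 3.1 adapts Rissanen's counting argument. The case $q=0$ of Theorem 2.3 is a Brownian analog of the gambling characterization of packing dimension by Athreya et al. (2007). Counting does not detect the logarithmic factors. They come from Proposition 3.2, which rests on a differential inequality in the manner of Nash (1958).

## 2. DEFINITIONS AND STATEMENTS OF MAIN RESULTS

Fix a nonsingular $m$ by $m$ matrix $\sigma$, and set $\Sigma=\sigma\sigma^{\mathrm t}$. A *geometric Wiener model* has prices

$$\frac{dS_i(t)}{S_i(t)}=\mu_i\,dt+\sum_{j=1}^m\sigma_{ij}\,dz_j(t),\tag{2.1}$$

where $\mu$ is constant and $z$ is standard Brownian motion. Let $B=\{b\in\mathbb R^m:b_i\ge0,\ \sum b_i=1\}$. A *portfolio* is a progressively measurable rule assigning weights $\beta(t)\in B$ to the price path. The same rule is used in every model. Its wealth satisfies $W(0)=1$ and $dW/W=\sum\beta_i\,dS_i/S_i$. We write $W(t;b)$ for the wealth from the constant weight $b$, and $W^*(t)=\max_{b\in B}W(t;b)$.

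Fix $0\le k\le m-2$, and let

$$F=\{b\in B:\ b_i=0\text{ for }i\le k,\ \ b_i>0\text{ for }i>k\}.$$

This face has dimension $d=m-k-1\ge1$. The weight $b^\infty$ maximizes $b\cdot\mu-b\cdot\Sigma b/2$ over $B$. By the Kuhn–Tucker conditions, the model is *asymptotically $k$-inactive* (asymptotically active if $k=0$), with $b^\infty=b\in F$, exactly when

$$\mu=\Sigma b+\alpha\mathbf 1-\gamma,\qquad \gamma=(\gamma_1,\dots,\gamma_k,0,\dots,0),\tag{2.2}$$

for some multipliers $\lambda=(\alpha,\gamma_1,\dots,\gamma_k)\in\mathbb R\times(0,\infty)^k$. We call this the model $(b,\lambda)$. Note that $\lambda$ includes the multiplier $\alpha$ of the constraint $\sum b_i=1$.

We let $\lambda$ range over a nonempty set $\Gamma\subset\mathbb R\times(0,\infty)^k$ that is relatively open in an affine subspace of dimension $q$. Known multipliers correspond to $q=0$, and unrestricted multipliers to $q=k+1$. The set $\Gamma$ may have arbitrarily small diameter.

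Let $g:[1,\infty)\to[1,\infty)$ be nondecreasing. A portfolio *attains* $g$ in a model if the variables $W^*(t)/(g(t)W(t))$, $t\ge1$, are bounded in distribution, that is, tight. Attaining $g=1$ is Jamshidian's *asymptotic optimality*. The *exponent* of the portfolio in the model is the infimum of the $a\ge0$ for which it attains $t^a$. Its *best exponent at $b$* is the infimum of its exponents in the models $(b,\lambda)$, $\lambda\in\Gamma$.

**THEOREM 2.1.** *Let $1\le q\le d$, let $h\ge1$ be nondecreasing, and set $g(t)=t^{(d-q)/2}h(t)$.*

(a) *If*

$$\int_1^\infty\frac{dt}{t\,h(t)^{2/q}}<\infty,\tag{2.3}$$

*there are a portfolio and a map $\lambda:F\to\Gamma$ such that the portfolio attains $g$ in the model $(b,\lambda(b))$ for every $b\in F$.*

(b) *If the integral diverges, then for every portfolio and almost every $b\in F$, there is no $\lambda\in\Gamma$ such that the portfolio attains $g$ in the model $(b,\lambda)$.*

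For example, the factor $t^{(d-q)/2}(\log t)^{q/2}(\log\log t)^a$ passes the test exactly when $a>q/2$.

The packing dimension $\dim_P A$ is the infimum of the $s$ such that $A$ is a countable union of sets of upper box dimension at most $s$; see Falconer (2003).

**THEOREM 2.2.** *Call $A\subset F$ attainable if some portfolio has the following property: for each $b\in A$ it is asymptotically optimal in some model $(b,\lambda)$, $\lambda\in\Gamma$. Let $q\ge1$. Every set with $\dim_PA<q$ is attainable, and every attainable set has zero $q$-dimensional Hausdorff measure.*

**THEOREM 2.3.** *Let $q\ge0$, and let $c:F\to[0,\infty)$ be any function. There is a portfolio whose best exponent at every $b\in F$ is at most $c(b)$ if and only if*

$$\dim_P\{b\in F:c(b)\le a\}\le 2a+q\qquad\text{for all }a\ge0.\tag{2.4}$$

Taking $q=k+1$ in Theorems 2.1 and 2.2 gives

**COROLLARY 2.1.** *Consider families of models (2.2) in which every $b\in F$ occurs. Some such family admits a single portfolio that is asymptotically optimal throughout it if and only if $m-k\le k+1$. Otherwise the least exponent that one portfolio can have throughout such a family is $(m-2k-2)/2$, and the pure power $t^{(m-2k-2)/2}$ is not attainable throughout any of them.*

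Thus a bounded loss is possible exactly when the active stocks outnumber the inactive ones by at most one. These gains cost little elsewhere: placing half the initial wealth in the generalized universal portfolio preserves its guarantees up to a factor of 2.

## 3. PROOFS OF THE MAIN RESULTS

In the proofs, $c$ and $C$ denote positive constants that do not depend on time.

Set $X(t)=\sigma^{-1}\int_0^t dS/S=\theta t+z(t)$. By (2.2),

$$\theta=\sigma^{\mathrm t}b+\sigma^{-1}(\alpha\mathbf 1-\gamma).$$

Let $L$ and $L'$ be the direction spaces of the two summands as $b$ ranges over $F$ and $\lambda$ over $\Gamma$. They are orthogonal, because $(b-b')\cdot(\alpha\mathbf 1-\gamma)=0$ for $b,b'\in F$. Identify them isometrically with $\mathbb R^d$ and $\mathbb R^q$. The corresponding components of $X$ are

$$x(t)=pt+z'(t),\qquad y(t)=vt+z''(t).$$

Here $p$ is an injective affine function of $b$ alone, and $v$ is an injective affine function of $\lambda$ alone, with open range. The remaining component of $X$ has the same drift in all our models.

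Let $D$ be the compact convex set of values of $p$ corresponding to the closure $\bar F$. Write $P_{p,v}$ for the law of $X$; it is defined for all $(p,v)\in\mathbb R^d\times\mathbb R^q$. Up to time $t$, its density with respect to $P_0=P_{0,0}$ is $Z(t;p)Y(t;v)$, where

$$Z(t;p)=e^{p\cdot x(t)-t|p|^2/2},\qquad Y(t;v)=e^{v\cdot y(t)-t|v|^2/2}.$$

Given a portfolio, let $\pi(t)$ be the $L$-component of $\sigma^{\mathrm t}\beta(t)$, and put

$$Z(t)=\exp\Big(\int_0^t\pi\cdot dx-\frac12\int_0^t|\pi|^2dr\Big).$$

**LEMMA 3.1.** *In the model $(b,\lambda)$,*

$$\frac{W(t)}{W(t;b)}=\frac{Z(t)}{Z(t;p)}R(t),\qquad 1\le\frac{W^*(t)}{W(t;b)}\le e^{|z(t)|^2/2t},\tag{3.1}$$

*where $R$ is a positive supermartingale with $R(0)=1$. If the weights stay in $\bar F$, then $R=1$.*

*Proof.* With $e=\sigma^{\mathrm t}(\beta-b)$, Itô's formula gives

$$\log\frac{W(t)}{W(t;b)}=\int_0^te\cdot dz-\frac12\int_0^t|e|^2dr-\int_0^t\gamma\cdot\beta\,dr.$$

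The $L$-component of $e$ is $\pi-p$ and contributes $\log(Z(t)/Z(t;p))$. The other terms define $\log R$, and $\gamma\cdot\beta\ge0$. They vanish when $\beta\in\bar F$. For constant $\beta$, the right side is at most $e\cdot z(t)-t|e|^2/2\le|z(t)|^2/2t$. □

We begin with the lower bounds. Fix a portfolio and a function $g$. For each integer $j\ge1$, let $G_j$ be the set of $(p,v)$ with $p\in D$, $|v|\le j$, and

$$P_{p,v}\Big\{Z(t)\ge\frac{Z(t;p)}{j\,g(t)}\Big\}\ge\frac34\qquad\text{for all }t\ge1.\tag{3.2}$$

By (3.1) and Markov's inequality for $R$, every model in which the portfolio attains $g$ belongs to some $G_j$. Written as an expectation under $P_0$, the probability in (3.2) is upper semicontinuous in $(p,v)$ by Fatou's lemma, the densities being dominated by $e^{C|x(t)|+C|y(t)|}$. Hence $G_j$ is compact.

**PROPOSITION 3.1.** *If $g(t)=t^a$, then $G_j$ has upper box dimension at most $2a+q$.*

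*Proof.* Let $\bar Y(t)$ be the average of $Y(t;v')$ over $|v'|\le j+1$, with $\bar Y=1$ if $q=0$. Since $x$ and $y$ are independent Brownian motions under $P_0$, we have $E_0[Z(t)\bar Y(t)]\le1$.

For $(p,v)\in G_j$, intersect the event in (3.2) with

$$|(x(t),y(t))/t-(p,v)|\le2\sqrt{m/t}.$$

The intersection has $P_{p,v}$-probability at least $1/2$. On it, integration over $|v'-v|\le t^{-1/2}$ gives $\bar Y(t)\ge ct^{-q/2}Y(t;v)$. It therefore contributes at least $ct^{-a-q/2}$ to $E_0[Z(t)\bar Y(t)]$. Points more than $4\sqrt{m/t}$ apart give disjoint events, so $G_j$ contains at most $Ct^{a+q/2}$ such points. □

The finer bound needs a Sobolev inequality with a truncated gradient.

**LEMMA 3.2.** *Let $q\ge1$, and let $f$ be the density on $\mathbb R^q$ of a bounded random vector plus an independent standard normal vector. Then*

$$\int f^{1+2/q}\le C_q\int f\min(|\nabla\log f|^2,1),$$

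*where $C_q$ depends only on $q$.*

*Proof.* The Gagliardo–Nirenberg inequality (Nirenberg 1959) states that

$$\int|\phi|^{2+4/q}\le C\Big(\int|\nabla\phi|^2\Big)\Big(\int\phi^2\Big)^{2/q}\qquad(\phi\in H^1(\mathbb R^q)).$$

With $\phi=\sqrt f$ it gives the assertion without truncation. It remains to show, on each line parallel to a coordinate axis, that $u=(\log f)'$ satisfies

$$\int fu^2\le7\int f\min(u^2,1).\tag{3.3}$$

On such a line $f$ is a mixture of unit normal densities with bounded centers. Thus $u'+1$ is a conditional variance, so $u'\ge-1$. Also $u\to\mp\infty$ at $\pm\infty$.

Let $(l,r)$ be a component of $\{u>0\}$; then $r<\infty$ and $u(r)=0$. If $u\le1$ there, (3.3) holds on this component. Otherwise let $y_0$ be its last point with $u=1$. The function $u^2/2+\log f$ has derivative $u(u'+1)\ge0$. Hence $u^2\le1+2\log(f(y_0)/f)$ on $(l,y_0)$, and

$$\int_l^{y_0}fu^2=\int_l^{y_0}uf'\le f(y_0)\int_0^1\sqrt{1+2\log(1/w)}\,dw\le\sqrt3\,f(y_0).$$

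On $(y_0,r)$ we have $1-(y-y_0)\le u(y)\le1$ and $f\ge f(y_0)$. So $r\ge y_0+1$ and $\int_{y_0}^rfu^2\ge f(y_0)/3$. Since $1+3\sqrt3<7$, (3.3) again holds on the component. Reflection handles $\{u<0\}$. □

**PROPOSITION 3.2.** *Let $q\ge1$ and $s>0$. Suppose the projection $A$ of $G_j$ onto $D$ has positive $s$-dimensional Hausdorff measure. Then $h(t)=g(t)t^{-(s-q)/2}$ satisfies (2.3).*

The proof uses a feedback. Good performance forces $y$ to be concentrated given $x$. That concentration makes side bets on $y$ profitable, and their profits force still more concentration.

*Proof.* By Frostman's lemma, the compact set $A$ carries a probability measure giving mass at most $Cr^s$ to every ball of radius $r$. Draw $p$ from it. Let $v$ be the lexicographically least point with $(p,v)\in G_j$, a Borel function of $p$. Then draw the prices from $P_{p,v}$. Write $P$ and $E$ for the joint law and its expectation.

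Put $\xi=x(t)/\sqrt t$ and $\eta=y(t)/\sqrt t$, and let $f_t$ denote their joint, marginal, and conditional densities. Summing the Frostman bound over shells gives

$$f_t(\xi)\le Ct^{-s/2}.\tag{3.4}$$

Up to time $t$, the density of the price path with respect to $P_0$ is

$$U(t)=(2\pi)^{(d+q)/2}e^{(|\xi|^2+|\eta|^2)/2}f_t(\xi)f_t(\eta\mid\xi).\tag{3.5}$$

Let $\hat v(t)$ be the conditional mean of $v$ given the prices up to time $t$. Define

$$u(t)=\nabla_\eta\log f_t(\eta\mid\xi)=\sqrt t\,\big(\hat v(t)-y(t)/t\big),$$

$$I(t)=\int_1^t|u(r)|^2\frac{dr}r,\qquad \tilde I(t)=\int_1^t\min(|u(r)|^2,1)\frac{dr}r,\qquad a(t)=E\tilde I(t).$$

Since $u(t)$ is a conditional mean of $-z''(t)/\sqrt t$, we have $E|u(t)|^2\le q$.

*Step 1: the side bet.* Let $Y(t)=\exp(\int_1^t\hat v\cdot dy-\frac12\int_1^t|\hat v|^2dr)$. Under $P$, the process $y-\int\hat v\,dr$ is a Brownian motion in the price filtration. Therefore

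$$N(t)=\int_1^t(\hat v-y/r)\cdot(dy-\hat v\,dr)$$

is a martingale with quadratic variation $I$. Itô's formula for $|y(t)|^2/2t$ gives

$$\log Y(t)=N(t)+\tfrac12I(t)+\tfrac12|\eta|^2-\tfrac12|y(1)|^2-\tfrac q2\log t.\tag{3.6}$$

Exponential local martingales are supermartingales, so at time $t$

$$E[ZY/U]=E_0[ZY]\le1,\qquad E\,e^{-(N+I/4)/2}\le1.\tag{3.7}$$

Also $\log Z(t;p)=|\xi|^2/2-|z'(t)|^2/2t$. Combining this with (3.4)–(3.6), we find that on the event in (3.2),

$$\log f_t(\eta\mid\xi)\ge\frac I4-\log h(t)+\Big(N+\frac I4\Big)-\log\frac{ZY}U-\frac{|z'(t)|^2}{2t}-\frac{|y(1)|^2}2-C.\tag{3.8}$$

*Step 2: concentration of $\tilde I$.* Condition on $p$. Then $\chi_r=\min(|u(r)|^2,1)$ is a function of the standard normal vector $z(r)/\sqrt r$. At times $r<r'$, these vectors have cross-covariance $\sqrt{r/r'}$ times the identity. Expansion in Hermite polynomials shows that functions of them have correlation at most $\sqrt{r/r'}$ (Gebelein's inequality). Since $0\le\chi_r\le1$,

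$$\operatorname{cov}(\chi_r,\chi_{r'}\mid p)\le\tfrac12\sqrt{r/r'}\;E[\chi_r+\chi_{r'}\mid p].$$

Integrating against $dr\,dr'/rr'$ gives $\operatorname{var}(\tilde I(t)\mid p)\le4a_p$, where $a_p=E[\tilde I(t)\mid p]$. By Chebyshev's inequality, with conditional probability at least $3/4$,

$$I(t)\ge\tilde I(t)\ge a_p-4\sqrt{a_p}\ge a_p/2-8.\tag{3.9}$$

*Step 3: the differential inequality.* Fix $t$, and let $\mathcal G$ be the intersection of the events in (3.2) and (3.9). Then $P(\mathcal G\mid p)\ge1/2$. Define

$$dP'=\frac{1_{\mathcal G}}{P(\mathcal G\mid p)}\,dP.$$

This density is at most 2, and $p$ has the same law under $P'$ as under $P$. Thus $E'I\ge a(t)/2-8$. Jensen's inequality and (3.7) give

$$E'\log(ZY/U)\le\log2,\qquad E'[N+I/4]\ge-2\log2.$$

The two quadratic terms in (3.8) have bounded $P'$-expectations. Consequently,

$$E'\log f_t(\eta\mid\xi)\ge a(t)/8-\log h(t)-C.$$

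Lemma 3.2 applies to $f_t(\cdot\mid\xi)$, because $z''$ is independent of $(v,\xi)$. Using it and then Jensen's inequality, we obtain for almost every $t$

$$t\,a'(t)\ge cE\big[f_t(\eta\mid\xi)^{2/q}\big]\ge\tfrac c2E'\big[f_t(\eta\mid\xi)^{2/q}\big]\ge c'\,h(t)^{-2/q}e^{a(t)/4q}.$$

It follows that

$$\int_1^\infty\frac{dt}{t\,h(t)^{2/q}}\le C\int_1^\infty a'(t)e^{-a(t)/4q}\,dt\le4qC.\qquad\square$$

We turn to the constructions. Each reads part of $p$ from $v$ and guesses the rest.

**LEMMA 3.3.** *Let $K\subset\mathbb R^q$ be compact and let $(\Omega,Q)$ be a probability space. Let $\Psi_\omega:K\to\mathbb R^d$ be jointly measurable maps with*

$$|\Psi_\omega(v)-\Psi_\omega(v')|\le w(|v-v'|),\qquad\int_0^\infty\frac{w(r)^2}{r^3}\,dr<\infty,\tag{3.10}$$

*where $w$ is nondecreasing. There is a portfolio that attains $g$ in every model $(p,v)$ with $v\in K$ for which, for some $c,C>0$,*

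$$Q(\Omega_t)\ge c/g(t)\quad(t\ge1),\qquad\Omega_t=\{\omega:|\Psi_\omega(v)-p|\le Ct^{-1/2}\}.\tag{3.11}$$

*Proof.* Composing with the nearest-point projection onto $D$ preserves the hypotheses, so assume that $\Psi_\omega$ takes values in $D$. Let $\tilde v(t)$ be a measurably chosen point of $K$ nearest to $y(t)/t$. Let $W_\omega$ be the wealth of the portfolio with weights in $\bar F$ and $\pi_\omega(t)=\Psi_\omega(\tilde v(t))$. Performance weighting, as in Proposition 2.3 of Jamshidian (1992), gives a portfolio with wealth $W=\int W_\omega\,dQ$.

We have $|\tilde v(t)-v|\le2|z''(t)|/t$. Brownian scaling and a change of variable give

$$E\int_0^\infty w(2|z''(t)|/t)^2dt=8q\int_0^\infty w(r)^2r^{-3}dr<\infty.$$

Hence $E\int_0^t|\pi_\omega-p|^2dr\le C$, and so $E|\log(W_\omega(t)/W(t;b))|\le C$, uniformly in $t$ and $\omega\in\Omega_t$. By Jensen's inequality,

$$\log\frac{W(t)}{W(t;b)}\ge\log Q(\Omega_t)+\frac1{Q(\Omega_t)}\int_{\Omega_t}\log\frac{W_\omega(t)}{W(t;b)}\,dQ.$$

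The last term is bounded in $L^1$. Now apply (3.1). □

Translations and dilations of either space affect only constants in (3.10) and (3.11). We may therefore suppose that $D\subset[0,1)^d$, and move $K$ into the open range of $v$ after constructing it.

*Proof of Theorem 2.1.* Part (b) follows from Proposition 3.2 with $s=d$: the projection of every $G_j$ is a null set.

For (a), we first treat one coordinate. Put $H=h^{1/q}$, which tends to infinity. For $i\ge0$, let $\tau_i=\sup\{t\ge1:H(t)<2^{i+1}\}$, with $\tau_i=1$ if the set is empty, and let $n_i=\lceil\tau_i\rceil+1$. Fubini's theorem gives $\sum4^{-i}\log\tau_i\le C\int_1^\infty H^{-2}dt/t$. Hence

$$\sum_i4^{-i}\log n_i<\infty.\tag{3.12}$$

Set $\varepsilon_i=(i+2)^{-2}$, so that $\prod(1-\varepsilon_i)=1/2$. Starting from $\delta_0=\ell_0=1$, define

$$\rho_i=\delta_i/n_i,\qquad\delta_{i+1}=(1-\varepsilon_i)\rho_i,\qquad\ell_{i+1}=\ell_i/(2n_i).$$

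Then $\ell_i/\delta_i\le2^{1-i}$. For digits $a_i\in\{0,\dots,n_i-1\}$ and bits $\omega_i\in\{0,1\}$, put

$$v=\sum_{i\ge0}a_i\rho_i,\qquad\psi_\omega(v)=\sum_{i\ge0}(2a_i+\omega_i)\ell_{i+1}.$$

The tails from index $i$ onward are at most $\delta_i$ and $\ell_i$, respectively. The points $v$ form a compact set $K_1$.

Suppose two digit sequences first differ at index $i$, by an amount $\Delta\ge1$. The distance $r=|v-v'|$ then satisfies

$$(\Delta-1+\varepsilon_i)\rho_i\le r\le\delta_i.$$

In particular, $v$ determines its digits. Moreover,

$$|\psi_\omega(v)-\psi_\omega(v')|\le(2\Delta+1)\ell_{i+1}\le2^{1-i}(r+2\rho_i).$$

We may thus take $w=\sup_iw_i$, where

$$w_i(r)=2^{1-i}\big(\min(r,\delta_i)+2\rho_i\big)1_{\{r\ge\varepsilon_i\rho_i\}}.$$

Direct integration gives $\int_0^\infty w_i^2r^{-3}dr\le C4^{-i}(\log n_i+\varepsilon_i^{-2})$. By (3.12), condition (3.10) holds.

The series for $\psi_\omega$ is an expansion in the mixed bases $2n_i$. So every $p\in[0,1]$ equals $\psi_{\omega^*}(v)$ for some $v\in K_1$ and some $\omega^*$. Given $t$, choose $i$ with $2^i\le H(t)<2^{i+1}$; then $t\le n_i$. If $\omega$ and $\omega^*$ agree at all indices below $i$, then

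$$|\psi_\omega(v)-p|\le2\ell_{i+1}\le1/n_i\le t^{-1/2}.$$

For independent fair bits, this agreement has probability $2^{-i}\ge1/H(t)$.

Finally, take $K=K_1^q$. Use this construction, with independent bits, in each of the first $q$ coordinates of $\Psi_\omega$. Let the other $d-q$ coordinates be independent uniform variables on $[0,1]$ that do not depend on $v$. Then $Q(\Omega_t)\ge H(t)^{-q}t^{-(d-q)/2}=1/g(t)$, and Lemma 3.3 applies. □

The next lemma begins with a standard Hölder parametrization; compare Balka and Keleti (2024).

**LEMMA 3.4.** *Let $A\subset D$ be nonempty, with upper box dimension less than $s$. If $q\ge1$, let $0<\kappa<q$ and $\kappa\le s$. If $q=0$, let $\kappa=0$. There is a portfolio that, for every $p\in A$, attains $t^{(s-\kappa)/2}$ in some model $(p,v)$.*

*Proof.* Order $[0,1)^d$ lexicographically by dyadic addresses. Give mass $2^{-ls}$ to each dyadic cube of side $2^{-l}$ that meets $A$. The total mass is finite; normalize it to 1. Let $\phi(p)$ be the mass of the cubes all of whose points precede $p$.

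Suppose that $p$ precedes $p'$ in $A$ and that they are first separated in generation $l$. The cube of that generation containing $p$ is counted for $p'$ but not for $p$. Hence $|p-p'|^s\le C(\phi(p')-\phi(p))$.

Map a binary expansion of $\phi(p)$ to $p$, and extend the map by continuity to the closure of these expansions. Extend it to all binary sequences by reading from the left and correcting each digit that would leave the set of allowed prefixes. We obtain a map $\Phi$ whose range contains $A$, and under which sequences agreeing in their first $j$ places have images within $C2^{-j/s}$.

Mark a set of places so that $\lfloor j\kappa/s\rfloor$ of the first $j$ are marked. Fill the unmarked places with independent fair bits $\omega$. If $q=0$, this defines $\Psi_\omega$ on a one-point set $K$.

If $q\ge1$, choose $\kappa<\kappa'<q$, and encode the marked digits $e_1,e_2,\dots$ by

$$v_i=\sum_{r\ge0}e_{rq+i}\,2^{-rq/\kappa'}\qquad(1\le i\le q).$$

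Let $K$ be the set of these points. Since $2^{-q/\kappa'}<1/2$, a first difference at $e_l$ forces $|v-v'|\ge c2^{-l/\kappa'}$. Define $\Psi_\omega(v)$ by applying $\Phi$ to the merged sequence. The $l$th marked place is at least $ls/\kappa$, so

$$|\Psi_\omega(v)-\Psi_\omega(v')|\le C2^{-l/\kappa}\le C|v-v'|^{\kappa'/\kappa}.\tag{3.13}$$

The maps are bounded and $\kappa'/\kappa>1$, so (3.10) holds.

Given $p\in A$, let $v$ encode the marked digits of a preimage of $p$. The unmarked digits among the first $\lceil\frac s2\log_2t\rceil$ are guessed correctly with probability at least $ct^{-(s-\kappa)/2}$. This is (3.11). □

Countably many portfolios can be combined by giving each a positive share of the initial wealth. The combination attains whatever any constituent attains.

*Proof of Theorem 2.2.* If $\dim_PA<s<q$, cover $A$ by countably many sets of upper box dimension less than $s$. Apply Lemma 3.4 with $\kappa=s$ to each, and combine the portfolios. For the second assertion, use Proposition 3.2 with $g=1$ and $s=q$. Then $h=1$ violates (2.3), so the projection of every $G_j$ has zero $q$-dimensional Hausdorff measure. □

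*Proof of Theorem 2.3.* If the best exponent at $b$ is at most $a$, then for each $a'>a$ the portfolio attains $t^{a'}$ in some model $(b,\lambda)$. Projection does not increase box dimension. Proposition 3.1 therefore bounds the packing dimension of these weights by $2a'+q$, which proves necessity.

Conversely, take rational $a\ge0$ and $0<\varepsilon<1$. By (2.4), the set $\{b:c(b)\le a\}$ is a countable union of sets of upper box dimension less than $s=2a+q+\varepsilon$. Lemma 3.4, with $\kappa=\max(q-\varepsilon,0)$, gives for each set a portfolio attaining $t^{a+\varepsilon}$ at each of its weights, for suitable multipliers. Combine all these portfolios. □

## 4. OTHER RESULTS

### 4.1. Linear Restrictions

The families constructed above use Cantor sets. A linear restriction on the drifts, such as a factor model imposes, already changes the exponent.

Suppose $\theta=\sigma^{-1}\mu$ is known to lie in an affine space $\theta_0+T$. Let $\Theta$ be the relatively open subset on which (2.2) holds with $b\in F$ and $\gamma_1,\dots,\gamma_k>0$. Writing $\Pi$ for orthogonal projection, set $\tau=\operatorname{tr}(\Pi_L\Pi_T)$. This is the sum of the squared cosines of the principal angles between $L$ and $T$.

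**PROPOSITION 4.1.** *Some portfolio has exponent at most $\tau/2$ throughout $\Theta$. Every portfolio has exponent at least $\tau/2$ almost everywhere in $\Theta$.*

*Proof.* Give $\theta$ the normal prior with mean $\theta_0$ and covariance $\Pi_T$. The posterior mean $\hat p$ of $p$ satisfies

$$\hat p(t)-p=\frac{\Pi_L\big(\Pi_Tz(t)-\theta+\theta_0\big)}{1+t}.$$

The ergodic theorem for the stationary Ornstein–Uhlenbeck process $e^{-r/2}z(e^r)$ gives $\int_0^t|\hat p-p|^2dr/\log t\to\tau$ almost surely. Let $\hat Z$ be the process $Z$ with $\pi=\hat p$. The strong law for martingales yields

$$\frac{\log(\hat Z(t)/Z(t;p))}{\log t}\to-\frac\tau2.$$

Projecting $\hat p$ onto $D$ does not increase its error and produces a portfolio with weights in $\bar F$. The same strong law and (3.1) prove the first assertion.

For any portfolio, $Z/\hat Z$ is a positive local martingale under the mixture law. It is therefore almost surely bounded for almost every $\theta$. So is $R$, and (3.1) proves the second assertion. □

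In the example of the introduction with $\mu_2$ known, $L$ is spanned by $(1,-1)$ and $T$ by $(1,0)$. Thus $\tau/2=1/4$.

More generally, let the multipliers be unrestricted and put $n=\min(d,k+1)$. Impose $v_i=v_i^0+Mp_i$ for $i\le n$, and fix the other coordinates of $v$. One can choose $v^0$ so that all the resulting $\gamma_1,\dots,\gamma_k$ are positive. Every $b\in F$ then occurs, and $\tau=d-n+n/(1+M^2)$. As $M\to\infty$, these linear restrictions approach the least exponent of Corollary 2.1.

### 4.2. Regular Models

Now allow general Itô prices, with cumulative covariance $\Lambda(t)$. Write $O_P(1)$ for variables that are bounded in distribution. In Jamshidian's regular models,

$$\int_0^t dS/S=\mu^\infty t+O_P(\sqrt t),\qquad\Lambda(t)=\Sigma^\infty t+O_P(\sqrt t).$$

Say that a model has *long-term parameters* $(b,\lambda)$ if $\Sigma^\infty=\Sigma$ and $\mu^\infty$ is given by (2.2). We use two of Jamshidian's results for such regular models. His Theorem 2.3 gives $W^*(t)/W(t;b)=O_P(1)$, and his equation (4.5) shows that the generalized universal portfolio attains $t^{d/2}$.

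**PROPOSITION 4.2.** *If (2.4) holds, there is a portfolio with the following property. For every $b\in F$ and $a>c(b)$, there is a $\lambda\in\Gamma$ such that the portfolio attains $t^a$ in every regular model with long-term parameters $(b,\lambda)$.*

*Proof.* It suffices to recover the exponent $(s-\kappa)/2$ of Lemma 3.4. By (3.13), the maps $\Psi_\omega$, projected onto $D$, are uniformly Hölder with some exponent $1+\varepsilon>1$. Define $y$ and $\tilde v$ as before, using the fixed matrix $\sigma$. Regularity gives $\tilde v(t)-v=O_P(t^{-1/2})$.

Set $t_j=2^{(1+\varepsilon)^j}$. Let portfolio $(i,\omega)$ follow the generalized universal portfolio until $t_i$. On each later interval $[t_j,t_{j+1})$, it holds the constant weight in $\bar F$ given by $\Psi_\omega(\tilde v(t_j))$. Combine these portfolios with shares $2^{-i}dQ$, $i\ge1$.

Fix an integer $l\ge1$. For large $t\in[t_n,t_{n+1})$, consider $i=n-l$ and $\omega\in\Omega_t$. On the interval ending at $t'=\min(t,t_{j+1})$, the weight is $b+u$ with $u=O_P(t'^{-1/2})$, uniformly in $\omega\in\Omega_t$. This interval contributes to the logarithm of wealth relative to $W(\cdot\,;b)$ the increment of

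$$u\cdot\Big(\int_0^r dS/S-\Lambda(r)b\Big)-\tfrac12u\cdot\Lambda(r)u.$$

The vector in parentheses is $(\alpha\mathbf 1-\gamma)r+O_P(\sqrt r)$, and $u\cdot(\alpha\mathbf 1-\gamma)=0$. Each of the $l+1$ intervals thus contributes $O_P(1)$.

The initial period costs a factor $O_P(t_i^{d/2})$, where $t_i\le t^{(1+\varepsilon)^{-l}}$. The share $2^{-i}$ costs a power of $\log t$. The exponent is therefore at most $(s-\kappa)/2+(d/2)(1+\varepsilon)^{-l}$, and $l$ is arbitrary. □

### 4.3. Weakly Regular Models

Weak regularity requires convergence of the time averages but no rate. Under it, the exponent $d/2$ cannot be improved at any parameter value.

**PROPOSITION 4.3.** *Fix a portfolio, a pair $(b,\lambda)$, and a function $h(t)\to\infty$. There is a weakly regular model with volatility $\sigma$, deterministic drifts, and long-term parameters $(b,\lambda)$, such that along some sequence $T_j\to\infty$,*

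$$\operatorname{Prob}\{W(T_j)/W^*(T_j)\le h(T_j)T_j^{-d/2}\}\to1.$$

*Proof.* Keep $\lambda$ fixed, and let $\bar Z(t)$ be the average of $Z(t;p)$ over $D$. Under the uniform mixture of the models $(b',\lambda)$, $b'\in F$, the ratio $Z/\bar Z$ is a positive supermartingale. The exponent of $Z(t;\cdot)$ is quadratic with Hessian $-t$ times the identity, so $\bar Z(t)\le Ct^{-d/2}\max_DZ(t;\cdot)$. Lemma 3.1 gives $W/W^*\le RZ/\max_DZ(t;\cdot)$. For almost every $b'$, it follows that in the model $(b',\lambda)$

$$\sup_{t\ge1}t^{d/2}W(t)/W^*(t)<\infty\quad\text{almost surely}.\tag{4.1}$$

Choose such weights $b_j\to b$, and set $T_0=0$. Suppose the drift has been defined up to $T_{j-1}$, and continue it with the drift of $(b_j,\lambda)$. By Girsanov's theorem the resulting law is equivalent to that of $(b_j,\lambda)$, so (4.1) still holds. We can therefore choose $T_j>T_{j-1}+1$ at which the stated probability exceeds $1-1/j$. Later changes of drift do not affect this probability.

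The drift so constructed is bounded and converges to (2.2). The model is therefore weakly regular with the required parameters. □

## 5. CONCLUSION

In geometric Wiener models, each free Lagrange multiplier can remove one half from the exponent of the generalized universal portfolio, even though no optimal weight is excluded in advance. While $1\le q\le d$, the integral test (2.3) gives the exact logarithmic price of this saving. When $q>d$, the loss can be bounded. Inactive stocks, which slow the universal portfolio and leave the order of its generalized form unchanged, can thus help an investor who never holds them.

The gain requires a known relation among the drifts and is confined to a null set of drift vectors. We have found the limit over all such relations and the optimal exponent for each linear one. The optimal exponent for an arbitrary given nonlinear relation remains open, as does the precise logarithmic factor in regular models.

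## REFERENCES

ATHREYA, K., J. HITCHCOCK, J. LUTZ, and E. MAYORDOMO (2007): "Effective Strong Dimension in Algorithmic Information and Computational Complexity," *SIAM J. Comput.*, **37,** 671–705.

BALKA, R., and T. KELETI (2024): "Lipschitz Images and Dimensions," *Adv. Math.*, **446,** 109669.

BARRON, A., and N. HENGARTNER (1998): "Information Theory and Superefficiency," *Ann. Statist.*, **26,** 1800–1825.

COVER, T. (1991): "Universal Portfolios," *Math. Fin.*, **1,** 1–29.

FALCONER, K. (2003): *Fractal Geometry*, 2nd ed. Chichester: Wiley.

JAMSHIDIAN, F. (1992): "Asymptotically Optimal Portfolios," *Math. Fin.*, **2,** 131–150.

KAUFMAN, R. (1979): "A Singular Map of a Cube onto a Square," *J. Differential Geom.*, **14,** 593–594.

MOURTADA, J. (2023): "Universal Coding, Intrinsic Volumes, and Metric Complexity," arXiv:2303.07279.

NASH, J. (1958): "Continuity of Solutions of Parabolic and Elliptic Equations," *Amer. J. Math.*, **80,** 931–954.

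NIRENBERG, L. (1959): "On Elliptic Partial Differential Equations," *Ann. Scuola Norm. Sup. Pisa*, **13,** 115–162.

ORDENTLICH, E., and T. COVER (1998): "The Cost of Achieving the Best Portfolio in Hindsight," *Math. Oper. Res.*, **23,** 960–982.

PÁSTOR, Ľ., and R. STAMBAUGH (2002): "Mutual Fund Performance and Seemingly Unrelated Assets," *J. Financial Econ.*, **63,** 315–349.

RISSANEN, J. (1984): "Universal Coding, Information, Prediction, and Estimation," *IEEE Trans. Inform. Theory*, **30,** 629–636.

SHANNON, C. (1949): "Communication in the Presence of Noise," *Proc. IRE*, **37,** 10–21.

WHITNEY, H. (1935): "A Function Not Constant on a Connected Set of Critical Points," *Duke Math. J.*, **1,** 514–517.

WU, Y., and S. VERDÚ (2011): "MMSE Dimension," *IEEE Trans. Inform. Theory*, **57,** 4857–4879.
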